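# Robust functional principal components: The maximal bias and breakdown point of projection pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-pursuit principal components are usually regarded as inheriting the 50% breakdown point of the underlying scale, in any dimension. We characterize the sequences of directions that the method can return when an elliptical distribution on a Hilbert space is contaminated. For the median absolute deviation, a fraction $\varepsilon$ of outliers is equivalent, up to constants, to running classical principal components with an arbitrary relative error of order $\varepsilon$ in each maximization. For Lipschitz $M$-scales the equivalence holds up to a logarithm, which cannot be removed. We deduce matching bounds on the maximal bias of the principal subspaces, for every spectrum. In particular, the $m$-dimensional subspace has a breakdown point of order $(\lambda_m-\lambda_{m+1})/(\lambda_1+\cdots+\lambda_m)\le 1/m$, and no monotone scale avoids the $1/m$ barrier. We also determine the worst-case unexplained variance and show that the sequence of principal values has breakdown point either $1/2$ or $0$, according to the decay of the spectrum.

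## 1. Introduction

The projection-pursuit method of Li and Chen (1985) selects robust principal directions one at a time. Given a robust scale functional $\sigma_{\rm R}$ and a random element $X\sim P$, it takes
$$
\psi_j\in\arg\max\{\sigma_{\rm R}(P[\alpha]):\ \|\alpha\|=1,\ \alpha\perp\psi_1,\dots,\psi_{j-1}\},\tag{1.1}
$$
where $P[\alpha]$ is the law of $\langle\alpha,X\rangle$. Much of its appeal lies in its breakdown properties. Monotone $M$-estimators of scatter in $\mathbb R^d$ tolerate a fraction of outliers of order $1/d$ [Maronna (1976)], whereas the maxima in (1.1) can withstand any fraction below one half.

In finite dimensions, the asymptotic distribution and the influence function were obtained by Cui, He and Ng (2003) and Croux and Ruiz-Gazen (2005). Hyndman and Ullah (2007) applied the method to curves. Bali, Boente, Tyler and Wang (2011) established its consistency and qualitative robustness in Hilbert spaces, and Bali and Boente (2015) derived the influence function in that setting. The span of the first few directions is now a common input to robust functional regression; see Kalogridis and Van Aelst (2019).

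None of these results says how far a given fraction of outliers can move that span. Patak (1990) considered the bias of projection-pursuit directions, and Zamar (1992) studied the maximal bias of a single direction in orthogonal regression. Maronna (2005) compared the variance left unexplained by several robust methods through simulation. For methods based on a weighted covariance operator, breakdown bounds were given by Gervini (2008) and by Han, Kim and Jung (2025). We know of no matching bounds for the subspaces defined by (1.1). The difficulty is that they are not eigenspaces of a perturbed operator. They come from a chain of nonconvex problems, all driven by the same outliers.

Our main result describes the set of sequences $(\psi_j)$ that contamination can produce. Let $\Gamma$ be the scatter operator of the central model, with eigenvalues $\lambda_j$. It is easy to see that each $\psi_j$ maximizes $\langle\alpha,\Gamma\alpha\rangle$, subject to orthogonality, up to a factor $1-O(\varepsilon)$. We prove the converse: *every* sequence of such approximate maximizers, even an infinite one, is the unique solution of (1.1) for a single contaminated distribution.

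Questions about bias thereby become extremal problems for $\Gamma$, which we solve. For the median absolute deviation (MAD), the maximal bias of the $m$-dimensional subspace is of exact order
$$
\min\Bigg\{1,\ \Bigg(\varepsilon\sum_{j\le m}\frac{\lambda_j}{\lambda_j-\lambda_{m+1}}\Bigg)^{1/2}+\varepsilon\,\frac{\lambda_1+\cdots+\lambda_m}{\lambda_m-\lambda_{m+1}}\Bigg\},
$$
with constants free of $\Gamma$, $m$ and the dimension. The barrier that projection pursuit was designed to avoid thus returns, with the number of components in place of the dimension. For instance, if the regular data are standard normal in a ten-dimensional subspace, with no noise, then 2.3% of outliers can make the fitted subspace contain a direction orthogonal to all of them.

Approximate sequential maximization has been studied for its own sake. It resembles the weak greedy algorithm of Binev et al. (2011). The closest work is Jambulapati et al. (2024), who show that the relative error in the *explained* variance does not accumulate, and deduce a bound on the angles. We use their inequality, but it does not give the order of the bias curve, the unexplained variance or the principal values.

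Section 2 introduces the notation, and Section 3 states the characterization. Principal subspaces are treated in Section 4, and the unexplained variance and principal values in Section 5. Section 6 gives some concluding remarks. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. The model and the scale functionals

Let $\mathcal H$ be a separable Hilbert space of finite or infinite dimension. Let $\Gamma\ne0$ be a positive semidefinite trace class operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$. Put $A(\alpha)=\langle\alpha,\Gamma\alpha\rangle$. The central model $P_0$ is elliptical and, without loss of generality, centered at zero. We make the following assumptions on $P_0$ and on a score function $\chi$.

**(S1)** Under $P_0$, $\langle\alpha,X\rangle$ is distributed as $A(\alpha)^{1/2}Z$ for every $\alpha$, where $Z\sim F_0$ has an even, positive, Lipschitz density.

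**(S2)** The score $\chi$ is even and nondecreasing on $[0,\infty)$, with $\chi(0)=0$, $\chi(y)<1$ for $|y|<1$ and $\chi(y)=1$ for $|y|\ge1$. It is either Lipschitz or the indicator of $\{|y|\ge1\}$.

For $Y\sim F$, the $M$-scale is
$$
\sigma_{\rm R}(F)=\sup\Big\{s>0:\ \mathbb E\,\chi\Big(\frac{Y-\operatorname{median}(Y)}{s}\Big)\ge\frac12\Big\},\qquad\sup\varnothing=0.\tag{2.1}
$$
The indicator gives the MAD, and Tukey's biweight is a Lipschitz score. These are the two robust scales used by Bali et al. (2011). No moments are required, so Cauchy models are included. We rescale $Z$ and $\Gamma$ so that $\sigma_{\rm R}(F_0)=1$. The letters $c$ and $C$ denote positive constants that depend only on $\chi$ and $F_0$, and may change from line to line.

For $0<\varepsilon<1/2$, let $\mathcal N_\varepsilon$ be the set of laws $P=(1-\varepsilon)P_0+\varepsilon Q$, with $Q$ arbitrary. Write $\sigma(\alpha)=\sigma_{\rm R}(P[\alpha])$. Let $b^-(\varepsilon)$ and $b^+(\varepsilon)$ be the infimum and supremum of $\sigma^2_{\rm R}((1-\varepsilon)F_0+\varepsilon G)$ over all univariate laws $G$. These are the squared implosion and explosion curves of the scale; see Martin and Zamar (1993).

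**Lemma 2.1.** *Let $P\in\mathcal N_\varepsilon$.*

(a) *We have $0<b^-\le1\le b^+<\infty$ and $b^-A(\alpha)\le\sigma^2(\alpha)\le b^+A(\alpha)$ for all $\alpha$. If $\varepsilon\le1/4$, then $b^+-b^-\le C\varepsilon$.*

(b) *The function $\sigma$ is weakly continuous on the unit ball. If $P_n$ is the empirical measure of a sample from $P$, then $\sup_{\|\alpha\|\le1}|\sigma_{\rm R}(P_n[\alpha])-\sigma(\alpha)|\to0$ almost surely.*

### 2.2. Projection-pursuit systems and approximate systems

A *system* is an orthonormal sequence $\Psi=(\psi_j)$ of length $\dim\mathcal H$. It is a *projection-pursuit system* of $P$ if (1.1) holds for every $j$. The principal values are then $\lambda_{{\rm R},j}=\sigma^2(\psi_j)$. Such systems exist by Lemma 2.1(b), and at $P_0$ they give $\lambda_{{\rm R},j}=\lambda_j$. Let
$$
\mathcal P(\varepsilon)=\{\Psi:\ \Psi\text{ is a projection-pursuit system of some }P\in\mathcal N_\varepsilon\}.
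$$

For any system, let $\mathcal L_m$ be the span of $\psi_1,\dots,\psi_m$, and let $\Gamma_j$ be the compression of $\Gamma$ to $\mathcal L_{j-1}^\perp$. Put
$$
d_j=A(\psi_j),\qquad \mu_j=\|\Gamma_j\|=\max\{A(\alpha):\|\alpha\|=1,\ \alpha\perp\mathcal L_{j-1}\}.
$$
For $0<q<1$, the set of *$q$-approximate systems* is
$$
\mathcal A(q)=\{\Psi:\ d_j\ge(1-q)\mu_j\text{ for all }j\}.
$$
This set depends on $\Gamma$ alone. A finite sequence that satisfies these inequalities can always be completed by exact maximizers.

The sequence $\mu_j$ is nonincreasing. With $S_m=\lambda_1+\cdots+\lambda_m$, the Courant–Fischer and Ky Fan principles give, on $\mathcal A(q)$,
$$
\mu_j\ge\lambda_j,\qquad (1-q)S_m\le(1-q)\sum_{j\le m}\mu_j\le\sum_{j\le m}d_j\le S_m.\tag{2.2}
$$
The lower bound on $\sum_{j\le m} d_j$ is Theorem 1 of Jambulapati et al. (2024).

## 3. The directions that contamination can produce

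Define
$$
q^+(\varepsilon)=1-\frac{b^-(\varepsilon)}{b^+(\varepsilon)},\qquad
q^-(\varepsilon)=\begin{cases}c_*\,\varepsilon&\text{for the MAD},\\ c_*\,\varepsilon/\log(1/\varepsilon)&\text{for a Lipschitz score},\end{cases}
$$
where $c_*>0$ is a small enough constant depending only on $\chi$ and $F_0$. By Lemma 2.1, $q^+(\varepsilon)<1$ and $q^+(\varepsilon)\le C\varepsilon$.

**Theorem 3.1.** *Under* (S1) *and* (S2), *for every $\Gamma$ and every $0<\varepsilon<1/2$,*
$$
\mathcal A(q^-(\varepsilon))\subset\mathcal P(\varepsilon)\subset\mathcal A(q^+(\varepsilon)).
$$
*More precisely:*

(a) *Every projection-pursuit system of $P\in\mathcal N_\varepsilon$ satisfies $b^-\mu_j\le\lambda_{{\rm R},j}\le b^+d_j$.*

(b) *For every $\Psi\in\mathcal A(q^-(\varepsilon))$ there is a symmetric $P\in\mathcal N_\varepsilon$ of which $\Psi$ is a projection-pursuit system. Whenever $\mu_j>0$, the only maximizers at step $j$ are $\pm\psi_j$.*

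(c) *Let $\chi$ be Lipschitz and $\dim\mathcal H=\infty$. For every small enough $q$, there are $\Gamma$ and $\Psi\in\mathcal A(q)$ such that $\Psi\in\mathcal P(\varepsilon)$ implies $\varepsilon\ge cq\log(1/q)$. Thus the logarithm in $q^-$ cannot be removed.*

*Some remarks.* (i) For the MAD, the outliers in (b) lie essentially on the vertices of a box with edges parallel to the $\psi_j$. Along each edge direction they are just far enough out to inflate the scale fully. In any other direction a fixed proportion of them falls back inside, and this loss outweighs a relative gain of order $q$ in $A(\alpha)$. A continuous score hardly reacts to small rotations, so for it we add boxes with randomly stretched edges.

(ii) The theorem also describes the asymptotic bias of the estimators. Theorems 4.1 and 4.2 of Bali et al. (2011) give almost sure convergence to the directions in (1.1) when these are unique and the two properties in Lemma 2.1(b) hold. Hence, for samples from the law in (b), their raw and sieve estimators converge to the prescribed $\psi_j$, up to sign, for each $j$ with $\mu_j>0$. So do their penalized estimators, if the smoothing parameters vanish and the $\psi_j$ have finite roughness.

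## 4. Bias and breakdown of the principal subspaces

Fix $m<\dim\mathcal H$ with $\Delta_m=\lambda_m-\lambda_{m+1}>0$. Let $\mathcal V_m$ be the span of $\phi_1,\dots,\phi_m$, and let $\Theta_m$ be the largest principal angle between $\mathcal L_m$ and $\mathcal V_m$. The maximal bias and the breakdown point are
$$
B_m(\varepsilon)=\sup_{\Psi\in\mathcal P(\varepsilon)}\sin\Theta_m,\qquad
\varepsilon_m^*=\sup\{\varepsilon<1/2:\ B_m(\varepsilon)<1\}.
$$
Breakdown thus means reaching a right angle, as in Hubert, Raymaekers and Rousseeuw (2026).

### 4.1. $M$-scales

Put
$$
\rho_m=\frac{\Delta_m}{S_m}\le\frac1m,\qquad R_m=\sum_{j\le m}\frac{\lambda_j}{\lambda_j-\lambda_{m+1}},\qquad
\beta_m(q)=\min\Big\{1,\ \sqrt{qR_m}+\frac q{\rho_m}\Big\}.
$$

**Theorem 4.1.** *For $0<q<1$,*
$$
\tfrac18\,\beta_m(q)\le\sup_{\Psi\in\mathcal A(q)}\sin\Theta_m\le16\,\beta_m(q),
$$
*and the supremum equals one if and only if $q\ge\rho_m$. Consequently, under* (S1) *and* (S2),
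$$
\tfrac18\,\beta_m(q^-(\varepsilon))\le B_m(\varepsilon)\le16\,\beta_m(q^+(\varepsilon)).
$$

**Corollary 4.1.** *For the MAD, $c\rho_m\le\varepsilon_m^*\le C\rho_m$. For a Lipschitz score,*
$$
c\rho_m\le\varepsilon_m^*\le C\min\Big\{\rho_m\log\frac e{\rho_m},\ \frac{\Delta_m}{\lambda_1-\lambda_{m+1}}\Big\}.
$$

For a fixed $\Gamma$ and any of these scales, $\varepsilon_m^*$ is therefore of the exact order of the *absolute* gap $\Delta_m$ as $m$ varies. For Brownian motion this order is $m^{-3}$. The mechanism is that each step can leave behind a fraction $q$ of its variance, and these leftovers can all be collected in one spurious direction.

**Example 4.1.** Let $P_0$ be standard normal on $\mathcal V_m$, with $m\ge2$, and use the MAD. With $\Phi$ the standard normal distribution function, put
$$
s_+=\Phi^{-1}\Big(\frac12+\frac1{4(1-\varepsilon)}\Big),\qquad s_-=\Phi^{-1}\Big(1-\frac1{4(1-\varepsilon)}\Big).
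$$
Let $Q$ be uniform on the two points $\pm s_+\sqrt{m-1}\,\phi_{m+1}$. If $s_-^2/s_+^2<1-1/m$, then every projection-pursuit system has $\phi_{m+1}\in\mathcal L_m$. The condition holds with $\varepsilon=0.13$ for $m=2$, with $\varepsilon=0.046$ for $m=5$, and with $\varepsilon=0.023$ for $m=10$.

### 4.2. Other scale functionals

Changing the scale does not remove the barrier. Consider any scale equivariant functional with $\sigma_{\rm R}(\Phi)=1$ and the following property.

**(M)** If $Y\sim F$ is symmetric and unimodal, and $\mathbb P(|Y|>x)\le2(1-\Phi(x))$ for all $x>0$, then $\sigma_{\rm R}(F)\le1$.

This holds for $M$-scales and for trimmed standard deviations. It also holds for the $Q_n$ functional of Rousseeuw and Croux (1993), because peakedness of symmetric unimodal laws is preserved under convolution [Birnbaum (1948)].

**Theorem 4.2.** *Let $P_0$ be standard normal on $\mathcal V_m$, where $16<m<\dim\mathcal H$. There is $P\in\mathcal N_{8/m}$ such that, for every scale satisfying* (M), *any solutions $\psi_1,\dots,\psi_m$ of* (1.1) *have $\sin^2\Theta_m>1-4/m$.*

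### 4.3. A nonsequential benchmark

The loss comes from the sequential search, and not from the dimension or from the use of univariate scales. To see this, we use a ridge version of the projection estimator of Maronna, Stahel and Yohai (1992). Fix $\eta>0$, and let $\widehat\Gamma$ minimize
$$
D(T)=\sup_{\|\alpha\|=1}\Big|\log\frac{\sigma^2(\alpha)+\eta}{\langle\alpha,T\alpha\rangle+\eta}\Big|
$$
over bounded positive semidefinite operators $T$. A minimizer exists by compactness in the weak operator topology.

**Proposition 4.1.** *Assume* (S1) *and* (S2). *If $\eta\le\lambda_m$, $\varepsilon\le c\Delta_m/\lambda_m$ and $P\in\mathcal N_\varepsilon$, then the leading $m$-dimensional eigenspace of $\widehat\Gamma$ is well defined. The sine of its largest angle with $\mathcal V_m$ is at most $C\varepsilon\sqrt{\lambda_m(\lambda_{m+1}+\eta)}/\Delta_m$. For the sample version, the same bound holds almost surely in the limit.*

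This functional has a breakdown point of order at least the *relative* gap $\Delta_m/\lambda_m$. That is a constant in Example 4.1, compared with $1/m$. For Brownian motion it is $1/m$, compared with $m^{-3}$.

## 5. Unexplained variance and principal values

In this section $\dim\mathcal H=\infty$. The variance left unexplained by $\mathcal L_m$ is
$$
U_m=\operatorname{tr}\Gamma_{m+1}=\operatorname{tr}\Gamma-\sum_{j\le m}d_j.
$$
When second moments exist, $U_m$ is proportional to the mean squared distance from a regular curve to $\mathcal L_m$. Its smallest possible value is $T_m=\sum_{j>m}\lambda_j$.

Split each eigenvalue into a geometric series, obtaining the array
$$
(1-q)q^k\lambda_j,\qquad j\ge1,\ k\ge0.\tag{5.1}
$$
Let $T_m(q)$ be the sum of this array after its $m$ largest entries are deleted.

**Theorem 5.1.** *For every $\Gamma$, $m$ and $0<q<1$, we have $\sup_{\mathcal A(q)}U_m=T_m(q)$. Consequently, under* (S1) *and* (S2),
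$$
T_m(q^-(\varepsilon))\le\sup_{\mathcal P(\varepsilon)}U_m\le T_m(q^+(\varepsilon)).
$$

In the worst case, then, each true component is found over and over, with geometrically decreasing size. Whether these repetitions swamp the later components depends on the decay of the spectrum. For $\Gamma$ of infinite rank, let
$$
\overline U_m(\varepsilon)=\sup U_m/T_m,\qquad\overline\Lambda_m(\varepsilon)=\sup\lambda_{{\rm R},m}/\lambda_m,
$$
where the suprema run over $P\in\mathcal N_\varepsilon$ and their projection-pursuit systems. Implosion is excluded, since $\lambda_{{\rm R},m}/\lambda_m\ge b^-(\varepsilon)>0$.

**Theorem 5.2.** *Assume* (S1) *and* (S2), *and let $\Gamma$ have infinite rank.*

(a) *If $\sup_mT_m/T_{2m}<\infty$, then $\sup_m\overline U_m(\varepsilon)<\infty$ for every $\varepsilon<1/2$. Otherwise it is infinite for every $\varepsilon>0$.*

(b) *If $\sup_m\lambda_m/\lambda_{2m}<\infty$, then $\sup_m\overline\Lambda_m(\varepsilon)<\infty$ for every $\varepsilon<1/2$. Otherwise it is infinite for every $\varepsilon>0$.*

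Part (b) settles the infinite-dimensional form of the breakdown property of Li and Chen (1985). The spectrum as a whole has breakdown point $1/2$ under polynomial decay, and $0$ under exponential decay. Even in the first case, the bias is much larger than that of the scale.

**Theorem 5.3.** *Assume* (S1) *and* (S2), *and suppose that $j^p\lambda_j$ has a finite positive limit for some $p>1$. As $m\to\infty$:*

(a) *The limit points of $\overline U_m(\varepsilon)$ lie between $u(q^-(\varepsilon))$ and $u(q^+(\varepsilon))$, where $u(q)=(1-q)/(1-q^{1/p})^p$.*

(b) *For small enough $\varepsilon$, the limit points of $\overline\Lambda_m(\varepsilon)-1$ lie between $\frac12q^-(\varepsilon)^{1/(p+1)}$ and $C_\Gamma\,\varepsilon^{1/(p+1)}$, where $C_\Gamma$ does not depend on $\varepsilon$.*

For Brownian motion and the MAD, the relative bias at large $m$ is thus of exact order $\varepsilon^{1/2}$ for the unexplained variance and $\varepsilon^{1/3}$ for the principal values. The bias of the scale itself is of order $\varepsilon$.

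## 6. Concluding remarks

We have reduced the bias theory of projection-pursuit principal components to the study of the sets $\mathcal A(q)$, and solved the resulting extremal problems. Three points deserve emphasis.

(a) The high breakdown point of the scale protects each principal value and the explained variance. It does not protect the principal subspace. This conclusion applies to multivariate as well as functional data.

(b) Theorem 3.1 is not tied to a loss function. Any other measure of the quality of the directions can be bounded from both sides in the same way.

(c) The results concern asymptotic bias and exact maximization, and we have not optimized the constants. For Lipschitz scores the logarithm is necessary in Theorem 3.1, but we have not determined when it is necessary in each consequence.

## Appendix

Let $g(r)=\mathbb E\chi(rZ)=\int_{(0,1]}\mathbb P(|Z|\ge u/r)\,d\chi(u)$. This function increases from $0$ to $1$, has a positive continuous derivative on $(0,\infty)$, and satisfies $g(1)=1/2$. Both types of score satisfy $\chi(y)\le C|y|$.

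We shall often use the following rotation. Let $x,y\in\mathcal L_{j-1}^\perp$ be orthonormal, with $\langle x,\Gamma y\rangle=0$ and $A(x)>A(y)$. For $\theta\in[0,\pi/2]$, put
$$
\psi_j=x\cos\theta+y\sin\theta,\qquad y'=y\cos\theta-x\sin\theta,\qquad w=(A(x)-A(y))\sin^2\theta .
$$
Then $A(\psi_j)=A(x)-w$ and $A(y')=A(y)+w$. We call this a *transfer* of $w$ from $x$ to $y$. It is possible whenever $A(y)+w\le A(x)$. If $x$ and $y$ are eigenvectors of $\Gamma_j$, then $\Gamma_{j+1}$ has the same spectral decomposition, except that $x$ and $y$ are replaced by $y'$, with eigenvalue $A(y)+w$.

**Proof of Lemma 2.1.** (a) The median $t$ of $(1-\varepsilon)F_0+\varepsilon G$ is unique and satisfies $|t|\le F_0^{-1}(1/(2-2\varepsilon))$. In particular $|t|\le C\varepsilon$ when $\varepsilon\le1/4$. By (S1),
$$
|\mathbb P(|Z-t|\ge x)-\mathbb P(|Z|\ge x)|=|F_0(x+t)+F_0(x-t)-2F_0(x)|\le Ct^2,
$$
and hence
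$$
|\mathbb E\chi(r(Z-t))-g(r)|\le Ct^2\qquad\text{for all }r>0.\tag{A.1}
$$
The expectation in (2.1) lies between $(1-\varepsilon)\mathbb E\chi((Z-t)/s)$ and this quantity plus $\varepsilon$. Uniformly in $G$, it exceeds $1/2$ for small $s$ and is below $1/2$ for large $s$. For $\varepsilon\le1/4$ it equals $g(1/s)+O(\varepsilon)$. This proves the claims about $b^\pm$. The bounds on $\sigma^2(\alpha)$ follow by equivariance when $A(\alpha)>0$. If $A(\alpha)=0$, more than half of the mass of $P[\alpha]$ is at zero, so $\sigma(\alpha)=0$.

(b) At $P[\alpha]$ the median is unique. The expectation in (2.1) is above $1/2$ for $s<\sigma(\alpha)$ and below $1/2$ for $s>\sigma(\alpha)$. Hence $\sigma_{\rm R}$ is weakly continuous at $P[\alpha]$. The map $\alpha\mapsto P[\alpha]$ is continuous on the weakly compact unit ball, which gives the first claim and shows that its image is compact. Lemma 6.1 and Theorem 6.1 of Bali et al. (2011) state that, almost surely, the Prohorov distance between $P_n[\alpha]$ and $P[\alpha]$ tends to zero uniformly over $\|\alpha\|=1$. The second claim follows. ∎

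**Proof of Theorem 3.1(a).** By Lemma 2.1, the maximum of $\sigma^2$ over unit vectors in $\mathcal L_{j-1}^\perp$ is at least $b^-\mu_j$. It equals $\sigma^2(\psi_j)\le b^+d_j$. ∎

**Proof of Theorem 3.1(b).** The neighborhoods increase with $\varepsilon$, so we may assume $\varepsilon\le1/4$. Let $\Psi\in\mathcal A(q)$ with $q\le1/8$. It suffices to construct $P$ when $q\le c\varepsilon$ for the MAD, and when $q\log(1/q)\le c\varepsilon$ for a Lipschitz score.

*Step 1: The contamination.* Let $J=\{j:\mu_j>0\}$. By (2.2), $\sum\mu_j<\infty$. It follows that $A$ vanishes on the orthogonal complement of $\{\psi_j:j\in J\}$. For $j\in J$ put
$$
t_j=(1-2q+q/j)\mu_j,\qquad x_j=(d_j/t_j)^{1/2}.
$$
The $t_j$ are strictly decreasing, and
$$
1\le x_j\le(\mu_j/t_j)^{1/2}\le1+2q,\qquad\mu_j\le2t_j.\tag{A.2}
$$
Define $r\in[g^{-1}(1/3),1]$, $s_j$ and $\pi_j$ by
$$
(1-\varepsilon)g(r)+\varepsilon=\tfrac12,\qquad s_j=\sqrt{t_j}/r,\qquad
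\tfrac12\varepsilon\pi_j=(1-\varepsilon)\{g(rx_j)-g(r)\}.
$$
Then $0\le\varepsilon\pi_j\le Cq$, so $\pi_j\le1$ when $c$ is small.

Let $K$ be a random label, equal to $*$ with probability $1/2$ and to $k\in\{0,1,\dots\}$ with probability $p_k$, where $\sum p_k=1/2$. For the MAD take $p_0=1/2$. For a Lipschitz score take $p_k$ proportional to $\min(q,2^{-k/2})$, so that
$$
p_k\ge c\,\frac{\min(q,2^{-k/2})}{q\log(1/q)}.\tag{A.3}
$$
Given $K$, let the variables $\eta_j$ be independent, with the following laws.

- If $K=*$, then $\eta_j=0$ with probability $\pi_j$, and $\eta_j=1$ otherwise.
- If $K=k$, then $\eta_j$ equals $1$ or $2^k$ with probability $1/2$ each.

Let the $\xi_j$ be independent symmetric signs, independent of everything else. The series
$$
W=\sum_{j\in J}s_j\xi_j\eta_j\psi_j
$$
converges in $\mathcal H$. Let $Q$ be its law and $P=(1-\varepsilon)P_0+\varepsilon Q$.

All projections of $P$ have median zero, so the expectation in (2.1) is
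$$
M(\alpha,s)=(1-\varepsilon)g(A(\alpha)^{1/2}/s)+\varepsilon\,\mathbb E\chi(\langle\alpha,W\rangle/s).
$$
For $j\in J$,
$$
M(\psi_j,s_j)=(1-\varepsilon)g(rx_j)+\varepsilon(1-\pi_j/2)=\tfrac12 .
$$
Since $g$ is strictly increasing, $\sigma(\psi_j)=s_j$. For $j\notin J$ the scale vanishes on $\mathcal L_{j-1}^\perp$, and there is nothing to prove.

Fix $j\in J$ and a unit vector $\alpha\perp\mathcal L_{j-1}$ with $\alpha\ne\pm\psi_j$. The function $M(\alpha,\cdot)$ is nonincreasing and left continuous. So it remains to show that $M(\alpha,s_j)<1/2$.

For $\ell\in J$ with $\ell\ge j$, put $a_\ell=\langle\alpha,\psi_\ell\rangle(t_\ell/t_j)^{1/2}$. Then $\sum a_\ell^2\le1$, and $|a_\ell|<1$ for every $\ell$. Choose $i$ maximizing $|a_i|$, and put
$$
\nu^2=\sum_{\ell\ne i}a_\ell^2,\quad N=\sum_{\ell\ne i}a_\ell\xi_\ell\eta_\ell,\quad
Y=\frac{\langle\alpha,W\rangle}{s_j}=a_i\xi_i\eta_i+N,\quad x=\Big(\frac{A(\alpha)}{t_j}\Big)^{1/2}.
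$$
Subtracting $M(\psi_i,s_i)=1/2$, we obtain $M(\alpha,s_j)-1/2=G_1+G_2-L$, where
$$
G_1=(1-\varepsilon)\{g(rx)-g(rx_i)\},\qquad
G_2=\frac\varepsilon2\{\mathbb E(\chi(Y)\mid K=*)-1+\pi_i\},
$$
$$
L=\varepsilon\sum_{k\ge0}p_k\,\mathbb E(1-\chi(Y)\mid K=k)\ge0.
$$

*Step 2: The gains are small.* For $n\ge0$, let $u_n$ be the projection of $\alpha$ onto the span of those $\psi_\ell$ with $\ell\ne i$ and $4^{-n-1}<t_\ell/t_j\le4^{-n}$. Then
$$
\|u_n\|^2\le\min(1,4^{n+1}\nu^2)\le2^{n+1}\nu .
$$
If $\ell$ is the first index of this block, then $u_n\perp\mathcal L_{\ell-1}$. By (A.2),
$$
A(u_n)\le\mu_\ell\|u_n\|^2\le4t_j2^{-n}\nu .
$$
Since $A^{1/2}$ is a continuous seminorm,
$$
x\le|a_i|x_i+2\sqrt\nu\sum_{n\ge0}2^{-n/2}\le|a_i|x_i+7\sqrt\nu .
$$
Also $x\le1+2q\le x_i+2q$ by (A.2). Hence $G_1\le C\min(q,\sqrt\nu)$, and $G_1<0$ if $\nu=0$.

Next, conditioning on $\eta_i$ gives
$$
\mathbb E(\chi(Y)\mid K=*)\le1-\pi_i+\pi_i\,\mathbb E(\chi(N)\mid K=*)\le1-\pi_i+C\pi_i\nu,
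$$
so $G_2\le Cq\nu$. This settles the case $\nu=0$. In general it shows that
$$
G_1+G_2\le C\min(q,\sqrt\nu).\tag{A.4}
$$

*Step 3: The loss is larger.* Let $\nu>0$. We claim that there are an absolute constant $c_0\in(0,1)$ and an integer $k\ge0$ with $2^k\nu\le1$ such that
$$
\mathbb P(|Y|\le1-c_0\mid K=k)\ge c_0,\qquad\mathbb P(|Y|<1\mid K=0)\ge c_0.\tag{A.5}
$$
The second inequality is a weak form of a theorem of Holzman and Kleitman (1992). Both follow from standard moment arguments.

Suppose first that $\nu\le1/8$. Choose $k$ with $1/16<2^k\nu\le1/8$, and condition on $K=k$. Then $v=\mathbb EN^2=\nu^2(1+4^k)/2$ lies in $(1/512,1/64]$. Since $\mathbb E\eta_\ell^4\le2(\mathbb E\eta_\ell^2)^2$, we have $\mathbb EN^4\le3v^2$. The Paley–Zygmund and Chebyshev inequalities give $\mathbb P(N^2\ge v/4)\ge3/16$ and $\mathbb P(|N|>1/2)\le1/16$. Thus $1/46\le|N|\le1/2$ with probability at least $1/8$. Given $N$, the event $\{\eta_i=1,\ a_i\xi_iN\le0\}$ has probability at least $1/4$. When both events occur, $|Y|\le45/46$.

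Similarly, given $K=0$, the event $\{|N|\le1/2,\ a_i\xi_iN\le0\}$ has probability at least $15/32$. On it $|Y|\le\max(|a_i|,1/2)<1$.

Suppose now that $\nu>1/8$. Take $k=0$ and condition on $K=0$, so that $Y=\sum a_\ell\xi_\ell$. The variable $V=\sum a_\ell^2-Y^2$ has mean zero, is at most $1$, and satisfies
$$
\mathbb EV^2=2\Big(\sum a_\ell^2\Big)^2-2\sum a_\ell^4\ge2\nu^4,\qquad\mathbb EV^4\le1+\mathbb EY^8\le106 .
$$
By Hölder's inequality, $\mathbb EV_+=\frac12\mathbb E|V|\ge\frac12(\mathbb EV^2)^{3/2}(\mathbb EV^4)^{-1/2}\ge2c_1$ for an absolute constant $c_1>0$. Hence $\mathbb P(V\ge c_1)\ge c_1$, and on this event $Y^2\le1-c_1$. This proves (A.5).

For the MAD, (A.5) gives $L\ge c_0\varepsilon/2$. For a Lipschitz score, (A.3), (A.5) and $2^{-k/2}\ge\sqrt\nu$ give
$$
L\ge\varepsilon p_kc_0\{1-\chi(1-c_0)\}\ge c\,\varepsilon\,\frac{\min(q,\sqrt\nu)}{q\log(1/q)}.
$$
In both cases $L$ exceeds the bound (A.4) under our restriction on $q$. Thus $M(\alpha,s_j)<1/2$. ∎

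**Proof of Theorem 3.1(c).** Let $m=\lfloor\frac12\log_2(1/q)\rfloor$. Take $\lambda_j=2^{-j}$ for $j\le m$ and $\lambda_j=0$ for $j>m$. Starting from $y_0=\phi_{m+1}$, rotate $(\phi_j,y_{j-1})$ into $(\psi_j,y_j)$ with $\sin^2\theta=q$, for $j=1,\dots,m$. Since $A(y_j)\le q$ and $\lambda_m\ge\sqrt q$, we have $\mu_j=\lambda_j$ for $j\le m$. The sequence therefore extends to some $\Psi\in\mathcal A(q)$.

For small $q$ and $j\le m$,
$$
-\langle\psi_j,\Gamma y_m\rangle=\sqrt q\,(1-q)^{(m-j+1)/2}\{\lambda_j-A(y_{j-1})\}\ge\tfrac34\sqrt q\,d_j .
$$
For $h\in[1/2,1]$, the unit vector $\alpha_h=(\psi_j-h\sqrt q\,y_m)/\sqrt{1+h^2q}$ is orthogonal to $\mathcal L_{j-1}$, and
$$
A(\alpha_h)\ge d_j\,\frac{1+3hq/2}{1+h^2q}\ge d_j(1+q/4).
$$

Suppose that $\Psi$ is a projection-pursuit system of $(1-\varepsilon)P_0+\varepsilon Q$. We may assume $\varepsilon\le mq\le1/4$. Put $s_j=\sigma(\psi_j)$, so that $c\le2^{j/2}s_j\le C$ by part (a). At $s=s_j$, the expectation in (2.1) equals $1/2$ for $P[\psi_j]$ and is at most $1/2$ for $P[\alpha_h]$.

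Both medians are $O(\varepsilon s_j)$. By (A.1) and the Lipschitz property, replacing them by zero changes the expectations by $O(\varepsilon^2)$. Dropping the factor $\sqrt{1+h^2q}$ in the outlier term changes it by $O(\varepsilon q)$. Thus, with $W\sim Q$, $\zeta_j=\langle\psi_j,W\rangle/s_j$ and $z_j=\sqrt q\langle y_m,W\rangle/s_j$,
$$
cq\le\varepsilon\,\mathbb E\{\chi(\zeta_j)-\chi(\zeta_j-hz_j)\}+C\varepsilon(\varepsilon+q).
$$
The integrand is at most $C|z_j|$. It is also at most the indicator of $\{|\zeta_j-hz_j|<1\}$, whose average over $h\in[1/2,1]$ is at most $4/|z_j|$. As $c\le2^{j/2}s_j\le C$, we have $\sum_j\min(|z_j|,|z_j|^{-1})\le C$ for every value of $W$. Averaging over $h$ and summing over $j\le m$ gives
$$
cmq\le C\varepsilon+Cm\varepsilon(\varepsilon+q)\le C\varepsilon,
$$
because $m(\varepsilon+q)\le2m^2q\le1$ for small $q$. ∎

**Proof of Theorem 4.1.** Write $\Delta=\Delta_m$ and $\kappa=q/\rho_m$. Let $\Pi$ be the projection onto $\mathcal L_m$. Let $(e_\ell)$ be an orthonormal eigenbasis of $\mathcal V_m^\perp$, with eigenvalues $\omega_\ell\le\lambda_{m+1}$, and put $x_\ell=(\langle\psi_j,e_\ell\rangle)_{j\le m}$. Then $\sin^2\Theta_m\le\sum_\ell\|x_\ell\|^2$.

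*Upper bound.* By (2.2),
$$
\operatorname{tr}\{\Pi(\lambda_m-\Gamma)_+\}=S_m-\sum_{j\le m}d_j-\operatorname{tr}\{(I-\Pi)(\Gamma-\lambda_m)_+\}\le\kappa\Delta.\tag{A.6}
$$
The left side is at least $\Delta\sum\|x_\ell\|^2$. Hence $\sin^2\Theta_m\le\kappa$, and the supremum is below one when $q<\rho_m$.

For the sharper bound we may assume $\kappa\le1/16$, and so $q\le1/16$. For $j\le m$ put
$$
\delta_j=\mu_j-d_j,\qquad\gamma_j=\mu_j-\lambda_{m+1}\ge\Delta,\qquad M_j=(\mu_j-\Gamma)_+ .
$$
From (2.2) and $\delta_j\le q\mu_j$,
$$
\sum_{j\le m}\delta_j\le2\kappa\Delta,\qquad\sum_{j\le m}\delta_j/\gamma_j\le qR_m.\tag{A.7}
$$
Since $M_j\le\mu_j-\lambda_m+(\lambda_m-\Gamma)_+$, inequality (A.6) gives $\langle y,M_jy\rangle\le\gamma_j\|y\|^2$ for $y\in\mathcal L_m$. The form $\mu_j-\Gamma$ is nonnegative on $\mathcal L_{j-1}^\perp$, so the Cauchy–Schwarz inequality yields
$$
\langle\psi_j,(\mu_j-\Gamma)y\rangle^2\le\delta_j\langle y,M_jy\rangle,\qquad y\perp\mathcal L_{j-1}.\tag{A.8}
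$$

We apply (A.8) twice. First, let $E$ be the $m\times m$ matrix $(\langle\psi_j,\Gamma\psi_i\rangle)-\operatorname{diag}(\mu_j)$. Taking $y$ in the span of $\psi_j,\dots,\psi_m$ gives
$$
\sum_{i\ge j}E_{ji}^2\le\delta_j\gamma_j.\tag{A.9}
$$
Second, take $y=(I-\Pi)v$ with $v\perp\mathcal V_m$. Here $\langle\Pi v,M_j\Pi v\rangle\le\gamma_j\|v\|^2\le\langle v,M_jv\rangle$, and so $\langle y,M_jy\rangle\le4\langle v,M_jv\rangle$. Put $H_{j\ell}=\langle\Gamma\psi_j,(I-\Pi)e_\ell\rangle$. Optimizing over $v$ gives
$$
\sum_\ell\frac{H_{j\ell}^2}{\mu_j-\omega_\ell}\le4\delta_j.\tag{A.10}
$$

Let $D_\ell=\operatorname{diag}(\mu_j-\omega_\ell)$. The equation $\Gamma e_\ell=\omega_\ell e_\ell$ gives $(D_\ell+E)x_\ell=-H_{\cdot\ell}$. Hence
$$
x_\ell=-D_\ell^{-1/2}(I+F_\ell)^{-1}z_\ell,\qquad F_\ell=D_\ell^{-1/2}ED_\ell^{-1/2},\quad z_\ell=D_\ell^{-1/2}H_{\cdot\ell}.
$$
By (A.7) and (A.9), the squared Frobenius norm of $F_\ell$ is at most $2\sum\delta_j/\Delta\le4\kappa\le1/4$. So the inverse exists and $\|(I+F_\ell)^{-1}-I\|\le4\sqrt\kappa$. Therefore
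$$
\|x_\ell\|\le\|D_\ell^{-1/2}z_\ell\|+4\sqrt{\kappa/\Delta}\,\|z_\ell\| .
$$
By (A.7), (A.10) and Minkowski's inequality,
$$
\sin\Theta_m\le\Big(4\sum_j\frac{\delta_j}{\gamma_j}\Big)^{1/2}+4\Big(\frac{4\kappa}{\Delta}\sum_j\delta_j\Big)^{1/2}\le2\sqrt{qR_m}+12\kappa .
$$

*Lower bound.* Since $\mathcal A(q)$ increases with $q$, we may assume $\kappa\le1$. Then $qR_m\le1$. Denote the supremum by $B$.

Starting from $y_0=\phi_{m+1}$, transfer $q\lambda_j$ from $\phi_j$ to $y_{j-1}$, obtaining $\psi_j$ and $y_j$, for $j=1,\dots,m$. We have $A(y_j)=\lambda_{m+1}+qS_j\le\lambda_m$. So the transfers are possible, $\mu_j=\lambda_j$, and the system extends to one in $\mathcal A(q)$. The angles satisfy $\sin^2\theta_j\ge q\lambda_j/(\lambda_j-\lambda_{m+1})$. The unit vector $y_m$ is orthogonal to $\mathcal L_m$, and its squared distance from $\mathcal V_m$ is $\prod\cos^2\theta_j\le e^{-qR_m}$. Thus
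$$
B^2\ge1-e^{-qR_m}\ge qR_m/2.
$$
If $q=\rho_m$, then $\theta_m=\pi/2$ and $y_m=-\phi_m$, so $\Theta_m=\pi/2$.

For the linear term, let $k<m$ be the number of eigenvalues that are at least $\lambda_m+\Delta$, and put $\kappa'=qS_k/\Delta$, with $S_0=0$. Then $\kappa-\kappa'\le2qR_m$. If $k\ge1$, make the same transfers for $j\le k$ only, starting from $y_0=(\phi_m+\phi_{m+1})/\sqrt2$, and continue with exact maximizers.

Put $z=(\phi_m-\phi_{m+1})/\sqrt2$ and $\bar\lambda=(\lambda_m+\lambda_{m+1})/2$. After $j\le k$ transfers, $\Gamma_{j+1}$ acts as $\Gamma$ on the unused eigenfunctions. On the span of $(y_j,z)$ it has the matrix
$$
\begin{pmatrix}\bar\lambda+qS_j&c_j\Delta/2\\ c_j\Delta/2&\bar\lambda\end{pmatrix},\qquad c_j=\prod_{i\le j}\cos\theta_i\in(0,1].
$$
The larger eigenvalue lies in $(\bar\lambda,\lambda_m+\Delta]$, and the smaller is below $\bar\lambda$. So $\mu_j=\lambda_j$ for $j\le k$, and the system belongs to $\mathcal A(q)$.

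The operator $\Gamma_{k+1}$ has at least $m-k$ eigenvalues above the smaller eigenvalue of this block. The corresponding eigenvector $y$ is therefore orthogonal to $\mathcal L_m$. Explicitly, $y=z\cos\vartheta-y_k\sin\vartheta$, with $\tan2\vartheta=c_k/\kappa'$ and $0<\vartheta<\pi/4$. Hence
$$
B\ge\langle y,\phi_m\rangle\ge\sin(\pi/4-\vartheta)\ge\sin(\tfrac12\arctan\kappa')\ge\kappa'/3 .
$$
Altogether, $\beta_m(q)\le3\sqrt{qR_m}+\kappa'\le(3\sqrt2+3)B\le8B$. The bounds on $B_m(\varepsilon)$ follow from Theorem 3.1. ∎

**Proof of Corollary 4.1.** By Theorems 3.1 and 4.1, $B_m(\varepsilon)<1$ if $q^+(\varepsilon)<\rho_m$, and $B_m(\varepsilon)=1$ if $q^-(\varepsilon)\ge\rho_m$. Only the bound $C\Delta_m/(\lambda_1-\lambda_{m+1})$ remains. For it we may assume $m\ge2$ and $\varepsilon\le1/4$.

Take $r$ as in Step 1 of the proof of Theorem 3.1(b). Then $r^2\le1-2w_1$ with $w_1=c\varepsilon$. Let $Q$ be uniform on $\pm L\phi_{m+1}$, where $L^2=\lambda_1/(r^2w_1)$. The scale $\sigma(\alpha)$ is a nondecreasing function of $A(\alpha)$ and of $w(\alpha)=\langle\alpha,\phi_{m+1}\rangle^2$. So we may take $\psi_1=\sqrt{1-w}\,\phi_1+\sqrt w\,\phi_{m+1}$ for some $w$.

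The choice $w=w_1$ gives $\sigma^2=A/r^2>\lambda_1$. On the other hand, fix $u_0>0$ with $\chi(u_0)\le1/2$. If $L^2w\le u_0^2\lambda_1$, then $\sigma^2\le\lambda_1$. Hence the optimal $w$ is at least $u_0^2r^2w_1\ge c\varepsilon$.

Now let $\varepsilon\ge C\Delta_m/(\lambda_1-\lambda_{m+1})$, so that the first step transfers at least $\Delta_m$. Let $\mathcal E$ be the span of $\phi_1,\dots,\phi_{m-1},\phi_{m+1}$. On unit vectors we have $A\ge\lambda_m$ in $\mathcal E\cap\psi_1^\perp$ and $A\le\lambda_m$ in $\mathcal E^\perp$. At each of the next $m-1$ steps, projecting a candidate onto $\mathcal E$ and normalizing decreases neither $A$ nor $w$. If the projection is zero, any admissible unit vector of $\mathcal E$ does at least as well. The maximizers can thus be chosen in $\mathcal E$, which gives $\mathcal L_m=\mathcal E\perp\phi_m$. ∎

**Proof of Example 4.1 and Theorem 4.2.** In both cases $P$ is carried by the span $\mathcal E$ of $\phi_1,\dots,\phi_{m+1}$. The scale of a unit vector of $\mathcal E$ depends only on $w(\alpha)=\langle\alpha,\phi_{m+1}\rangle^2$. Suppose $\mathcal L_{j-1}\subset\mathcal E$ and $j\le m$. A maximizer with positive scale then lies in $\mathcal E$, by equivariance. Also, $\mathcal E\cap\mathcal L_{j-1}^\perp$ has dimension at least two. On its unit sphere, $w$ therefore takes every value between $0$ and $1-\sum_{i<j}w(\psi_i)$.

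In Example 4.1, the MAD is the median of the three numbers
$$
s_-\sqrt{1-w},\qquad s_+\sqrt{(m-1)w},\qquad s_+\sqrt{1-w}.
$$
Under the stated condition, its unique maximum is at $w=1/m$. By induction $w(\psi_j)=1/m$ for all $j\le m$, so $\phi_{m+1}\in\mathcal L_m$.

For Theorem 4.2 we use the classical device of writing one normal law as a contamination of another [Huber (1964)]. Let $\varepsilon=8/m$ and $\tau=1-\varepsilon/3\ge5/6$. Let $\zeta$ have the density
$$
\{\tau\Phi'(\tau x)-(1-\varepsilon)\Phi'(x)\}/\varepsilon .
$$
This function is nonnegative and unimodal because $\tau^3\ge1-\varepsilon$. For $Z_0$ standard normal and $x>0$,
$$
\begin{aligned}
\mathbb P(|\zeta|>x)&=\mathbb P(|Z_0|>x)+\varepsilon^{-1}\mathbb P(\tau x<|Z_0|\le x)\\
&\le\mathbb P(|Z_0|>x)+\tfrac23x\,\Phi'(\tau x)\le\mathbb P(|Z_0|>x/2).
\end{aligned}
$$
The last step uses $\mathbb P(x/2<|Z_0|\le\tau x)\ge(2\tau-1)x\,\Phi'(\tau x)$.

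Put $w_1=\varepsilon/2=4/m$, and let $Q$ be the law of $\{(1-w_1)/w_1\}^{1/2}\zeta\phi_{m+1}$. If $w(\alpha)=w_1$, then $P[\alpha]$ is normal with variance $(1-w_1)/\tau^2>1$, so $\sigma(\alpha)>1$. If $w(\alpha)\le w_1/4=1/m$, then (M) gives $\sigma(\alpha)\le1$.

Suppose that $\sum_{j\le m}w(\psi_j)\le1-w_1$. Then the value $w_1$ is available at each step, so $w(\psi_j)>1/m$ for all $j\le m$. This contradicts Bessel's inequality. Hence $\sin^2\Theta_m\ge\sum_{j\le m}w(\psi_j)>1-4/m$. ∎

**Proof of Proposition 4.1.** By Lemma 2.1, $D(\widehat\Gamma)\le D(\Gamma)\le C\varepsilon$. So $G=\Gamma+\eta$ and $\widehat G=\widehat\Gamma+\eta$ satisfy
$$
(1-\vartheta)G\le\widehat G\le(1+\vartheta)G,\qquad\vartheta\le C\varepsilon<\Delta_m/(8\lambda_m).
$$
We finish with a relative perturbation argument, as in Li (1998).

Put $\ell=\lambda_{m+1}+\eta$ and $\hat\ell=\ell+3\Delta_m/4$. By the min-max principle, $\widehat G$ has $m$ eigenvalues that are at least $\hat\ell$, and the rest of its spectrum is at most $\ell+\Delta_m/4$. Let $\widehat\Pi$ be the corresponding projection, let $\Pi^\perp$ be the projection onto $\mathcal V_m^\perp$, and put $\Xi=\widehat\Pi\Pi^\perp$. Then
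$$
\Xi=\widehat G^{-1}\Xi G+\widehat\Pi\widehat G^{-1}(\widehat G-G)\Pi^\perp,\qquad\|\widehat G^{-1/2}(\widehat G-G)G^{-1/2}\|\le2\vartheta .
$$
Thus $\|\Xi\|\le(\ell/\hat\ell)\|\Xi\|+2\vartheta(\ell/\hat\ell)^{1/2}$, which gives $\|\Xi\|\le4\vartheta\sqrt{\lambda_m\ell}/\Delta_m$. For the sample version, Lemma 2.1(b) shows that $D(\Gamma)$ changes by $o(1)$ almost surely. ∎

The remaining proofs use one identity. The eigenvalues of $\Gamma_{j+1}$ interlace those of $\Gamma_j$, so the intervals $(\lambda_i(\Gamma_{j+1}),\lambda_i(\Gamma_j)]$, $i\ge1$, are disjoint. Their union $I_j\subset[0,\mu_j]$ has length $\operatorname{tr}\Gamma_j-\operatorname{tr}\Gamma_{j+1}=d_j$. Hence, for $\Psi\in\mathcal A(q)$ and every Lipschitz $f$ with $f(0)=0$,
$$
\operatorname{tr}f(\Gamma_j)-\operatorname{tr}f(\Gamma_{j+1})=\int_{I_j}f',\qquad\big|[0,\mu_j]\setminus I_j\big|\le q\mu_j.\tag{A.11}
$$

**Proof of Theorem 5.1.** Let $t=(1-q)\mu_{m+1}$ and
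$$
f(x)=\sum_{k\ge0}\min\{(1-q)q^kx,\ t\}.
$$
This function is concave and nondecreasing, and $f(x)=x$ on $[0,\mu_{m+1}]$. For $j\le m$, concavity and (A.11) give
$$
\int_{I_j}f'\ge f(\mu_j)-f(q\mu_j)=\min\{(1-q)\mu_j,t\}=t.
$$
Therefore $U_m=\operatorname{tr}f(\Gamma_{m+1})\le\operatorname{tr}f(\Gamma)-mt$. Now $\operatorname{tr}f(\Gamma)$ is the sum of the array (5.1) with every entry truncated at $t$. Its $m$ largest entries contribute at most $mt$, so $U_m\le T_m(q)$.

Conversely, fix $\delta>0$. At each step, transfer $q\mu_j$ from a leading eigenvector of $\Gamma_j$ to an eigenvector with eigenvalue below $\min\{\delta,(1-q)\mu_j\}$. One exists because $\dim\mathcal H=\infty$. Up to an error of $2\delta$ in each term of the ordered spectrum, this replaces the largest eigenvalue $\mu_j$ by $q\mu_j$. Repeating that replacement runs through the numbers $q^k\lambda_i$ in decreasing order. So, for each fixed $j$, as $\delta\to0$,
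$$
\mu_j\ \to\ \text{the }j\text{th largest of }\{q^k\lambda_i:\ i\ge1,\ k\ge0\}.\tag{A.12}
$$
Since $d_j=(1-q)\mu_j$, it follows that $U_m\to T_m(q)$. ∎

**Proof of Theorem 5.2.** If a positive nonincreasing sequence has $\sup_m v_m/v_{2m}<\infty$, then $v_n\le K(m/n)^sv_m$ for $1\le n\le m$ and some constants $K$ and $s$.

(a) Delete from row $k$ of (5.1) its first $m_k=\lfloor m/(2(k+1)^2)\rfloor$ entries. At most $m$ entries are deleted in all. Under the doubling condition, with $T_0=\operatorname{tr}\Gamma$,
$$
T_m(q)\le\sum_kq^kT_{m_k}\le K'T_m\sum_kq^k(k+1)^{2s}.
$$
The series converges for $q=q^+(\varepsilon)<1$.

Conversely, if $2m$ entries are deleted, then one of the rows $k=0,1$ loses at most $m$ of them. So $T_{2m}(q)\ge(1-q)qT_m$. Take $q=q^-(\varepsilon)$ and apply Theorem 5.1.

(b) Assume the doubling condition, and let $\Psi\in\mathcal A(q)$. Apply (A.11) to $f(x)=\log_+(x/\lambda_n)$. If $\mu_j\ge2\lambda_n/(1-q)$, then
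$$
\int_{I_j}f'\ge\int_{\lambda_n+q\mu_j}^{\mu_j}\frac{dx}x\ge\log\frac2{1+q}.
$$
On the other hand, $\operatorname{tr}f(\Gamma)\le\sum_{i\le n}\log\{K(n/i)^s\}\le n(\log K+s)$. So there is an integer $N=N(\Gamma,q)$ such that $\mu_{Nn}<2\lambda_n/(1-q)$ for all $n$. Using the doubling condition again, we get
$$
\mu_m\le C(\Gamma,q)\,\lambda_m\qquad\text{for all }m\text{ and all }\Psi\in\mathcal A(q).\tag{A.13}
$$
The first claim follows, since $\lambda_{{\rm R},m}\le b^+\mu_m$.

Conversely, the limit in (A.12) for $j=2m$ is at least $q\lambda_m$. By Theorem 3.1, $\overline\Lambda_{2m}(\varepsilon)\ge b^-(\varepsilon)q^-(\varepsilon)\lambda_m/\lambda_{2m}$. ∎

**Proof of Theorem 5.3.** Let $n(t)=\#\{j:\lambda_j>t\}$. The function $t^{1/p}n(t)$ is bounded and has a positive limit as $t\to0$.

(a) By dominated convergence, the number of entries of (5.1) above $t$ is
$$
\sum_kn\Big(\frac t{(1-q)q^k}\Big)\sim n(t)\,\frac{(1-q)^{1/p}}{1-q^{1/p}}.
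$$
So the $j$th largest entry is asymptotic to $u(q)\lambda_j$, and $T_m(q)/T_m\to u(q)$. Now apply Theorem 5.1.

(b) Let $q\le1/2$ and $0<h\le1$. Put $w=h\lambda_m$ and $f(x)=\min\{(x-\lambda_m-w)_+,w\}$. If $\Psi\in\mathcal A(q)$ has $\mu_m\ge\lambda_m+2w$, then summing (A.11) over $j\le m$ gives
$$
m-\sum_{j\le m}\min(1,q\mu_j/w)\le n(\lambda_m+w).
$$
By (A.13) applied to $\mathcal A(1/2)$, we have $\mu_j\le C_\Gamma j^{-p}$. So the sum is at most $C_\Gamma(q/w)^{1/p}$. If such systems exist for infinitely many $m$, then dividing by $m$ yields
$$
\frac h{4p}\le1-(1+h)^{-1/p}\le C_\Gamma(q/h)^{1/p}.
$$
This fails when $h$ is a large enough multiple of $q^{1/(p+1)}$. Hence, for small $q$,
$$
\limsup_m\,\sup_{\mathcal A(q)}\mu_m/\lambda_m\le1+C_\Gamma q^{1/(p+1)}.
$$

For the lower bound, let $h=q^{1/(p+1)}$, $k=\lceil hm\rceil$ and $w=q\lambda_k$, so that $w\sim h\lambda_m$. For small $q$ and large $m$ we have $2k\le m$ and $\lambda_{m-k+1}+w\le\lambda_k$. For $j\le k$, transfer $w$ from $\phi_j$ to $\phi_{m-k+j}$, and continue with exact maximizers. This system belongs to $\mathcal A(q)$, and $\mu_m$ is the $(m-k)$th eigenvalue of $\Gamma_{k+1}$. Therefore
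$$
\mu_m\ge\min(\lambda_{m-k},\lambda_m+w)=\lambda_m(1+h+o(1)).
$$
Finally, $b^-\mu_m\le\lambda_{{\rm R},m}\le b^+\mu_m$ with $b^\pm=1+O(\varepsilon)$, and $\varepsilon=o(q^-(\varepsilon)^{1/(p+1)})$ as $\varepsilon\to0$. Both bounds now follow from Theorem 3.1. ∎
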